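# One Shortcut Is Removable, Two Need Not Be: Statistical Query Debiasing without Group Labels in the Boolean Spurious Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing methods that use no group labels usually assume that the spurious feature is learned before the core feature. Qiu, Kuang and Goel introduced a Boolean model in which this assumption breaks down, and observed that the methods break down with it. We ask whether any method can match training on clean data in their model, where labels are binary and balanced and the features occupy unknown disjoint sets of coordinates of a product space. We answer this for statistical query learners, which include noisy gradient descent with bounded gradients on any architecture.

(1) With one spurious feature, every such learner can be simulated on clean data from biased samples, with polynomial overhead. The overhead depends neither on the complexity of the features nor on the correlation strength. The method returns two models, one for each feature. (2) The same holds for Gaussian inputs with features in unknown orthogonal subspaces, up to inverse-polynomial input noise. (3) The first simulation squares the query tolerance, and this exponent is optimal. (4) With two spurious features, no polynomial statistical query simulation exists, even when each of the three features is easy to learn alone.

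## 1 Introduction

Networks trained on biased data often predict from *spurious* features, which agree with the label on most training examples but do not determine it. If we know which examples those are, we can rebalance the data. If not, the common remedy is to train briefly and infer the groups from the early model [12, 19]. This relies on the spurious feature being much simpler than the *core* feature.

Qiu, Kuang and Goel [17] built a Boolean dataset in which the two complexities can be set freely. They found that comparable features are learned concurrently, so that the early model says little about the groups. On their hard staircase task, clean training reaches core correlation 0.76 and biased training reaches 0.56. The four group inference methods they test reach at most 0.28. They propose clean training as the ideal against which debiasing should be measured.

It was left open whether this ideal can be reached at all without group labels. The failures could be specific to early stopping. Alternatively, a spurious feature could make an easy core feature computationally hard. We show that for statistical query learners, the answer is decided by the number of spurious features.

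- **One spurious feature can be removed, whatever its complexity.** We give a polynomial-time procedure that masks input coordinates during training and lets any statistical query learner behave as it would on clean data. It needs no minority examples. It trains two models, one for each feature. When the correlation is imperfect and the clean learner is accurate enough, biased validation data suffice to choose between them.
- **The features need not be aligned with the axes.** For Gaussian inputs, it is enough that they depend on unknown orthogonal subspaces of any dimensions. The simulated clean data then carry a small amount of input noise.
- **The price is a square.** On product spaces, queries of tolerance $\tau$ are simulated by queries of tolerance $\Omega(\tau^2/n^2)$ in dimension $n$. The exponent of $\tau$ cannot be lowered.
- **Two spurious features can make an easy task hard.** We construct three features, each learnable alone with polynomially many queries. Together they require $n^{\Omega(\log n)}$ queries or tolerance $n^{-\Omega(\log n)}$. This holds at every fixed correlation strength $\lambda>1/2$.

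### 1.1 Related Work

**Dynamics under Spurious Correlations.** Qiu et al. [17] analyze individual phases of training for parity features. LaBonte and Muthukumar [9] give an end-to-end analysis of SGD for an XOR core feature and a linear shortcut. When the minority fraction is $o(1/\log n)$, the shortcut still dominates at the time when XOR would have been learned from clean data. Yang et al. [19] prove that groups can be separated early in training under a simplicity bias. These results treat particular features and algorithms. Our upper bounds cover all pairs of features in the model and all statistical query learners.

**Debiasing without Group Labels.** Without structural assumptions, invariant features cannot be identified from unpartitioned data [11]. Zhou et al. [20] study the learnability of spurious correlation removal with several environments. We have only one. Returning several diverse models is an established response to perfect correlation [18], and our theorems give a guarantee of that form. Li et al. [10] observe empirically that multiple shortcuts are harder to mitigate than one.

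**Conditionally Independent Views.** The two features are independent given the label, as in co-training [3], but here the split into views is unknown. Bogdanov and Wang [4] learn additive variable partitions from value queries to a function. We have only random examples, and we never recover the whole partition. Our test for comparing two predictors uses the product form of their covariance, familiar from unsupervised ensemble learning [15].

**Statistical Queries.** The model is due to Kearns [8], and its relation to gradient descent is studied in [1]. We use the reduction to correlation queries of [5] and the orthogonality argument of [2]. Our three-feature construction is in the spirit of moment matching [6]. The Gaussian proof borrows random contraction from tensor decomposition and block diagonalization [7, 13], and uses Price's interpolation formula [16]. See [14] for Fourier and Hermite analysis.

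## 2 Boolean Spurious Features Model

Let $\mu$ be a product distribution on $n$ coordinates, for example the uniform distribution on $\{\pm1\}^n$. Write $\langle u,v\rangle=\mathbb E_\mu[uv]$. A *feature* is a function with values in $[-1,1]$ and mean zero under $\mu$. For features $f_1,\dots,f_m$ depending on disjoint sets of coordinates, let $P_{f_1,\dots,f_m}$ be the distribution of $(x,y)$ with density

$$\prod_{k=1}^m\bigl(1+y f_k(x)\bigr)$$

with respect to $\mu\otimes\mathrm{Unif}\{\pm1\}$.

Take unbiased Boolean functions $f_c,f_s$ and a confounder strength $\lambda\in[1/2,1]$, and put $\rho=2\lambda-1$. Under $P_{f_c,\rho f_s}$ we always have $y=f_c(x)$, and $y=f_s(x)$ with probability $\lambda$. This is exactly the dataset $\mathcal D_\lambda$ of [17]. The *clean* distribution is $P_{f_c}$, and the *core correlation* of a classifier $h$ is $\langle h,f_c\rangle$. The two *groups* are $\{f_s=f_c\}$ and $\{f_s\ne f_c\}$.

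The features, their coordinates and $\lambda$ are all unknown. We assume that $\mu$ can be sampled. This costs at most a factor $n$ in samples, since each single coordinate of a training example has the same law as under $\mu$.

**Learners.** A *learner* adaptively chooses functions $\varphi(x,y)\in[-1,1]$ and receives their expectations up to an additive *tolerance* $\tau$. Queries may be randomized, in which case the expectation also averages over their randomness. Evaluating a query counts as one step.

**Separators.** A *separator* receives samples from $P_{f,g}$ and runs two learners side by side. It *succeeds with accuracy $\tau$* if all its answers to one learner are within $\tau$ of their values under $P_f$, and all its answers to the other are within $\tau$ of their values under $P_g$. It need not say which is which.

**Why two learners?** At $\lambda=1$ the distribution is symmetric in $f_c$ and $f_s$. No method can then tell which one is the core feature.

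## 3 Findings

**(R1) One spurious feature can be removed, whatever its complexity and strength.**

**Theorem 1.** *There is a separator with the following guarantee. For every product distribution $\mu$, all features $f,g$ on disjoint coordinates, and all learners making $q$ queries, it succeeds with accuracy $\tau$ with probability at least $1-\delta$. It runs in polynomial time and uses*

$$O\!\left(\Bigl(\frac{q n^2}{\tau^2}+\frac{n^6}{\tau^4}\Bigr)\log\frac{qn}{\delta}\right)$$

*samples. It accesses $P_{f,g}$ only through $O(qn+n^2)$ statistical queries of tolerance $\Omega(\tau^2/n^2)$.*

Nothing is assumed about $g$, which may be simpler than $f$, harder than $f$, or unlearnable. The bound does not involve $\lambda$. By comparison, balancing by subsampling with true group labels keeps only a fraction $2(1-\lambda)$ of the data.

For neural networks, consider $T$ steps of training a model with $p$ parameters, with each per-example gradient coordinate clipped to $[-1,1]$. At each step the optimizer sees the population gradient plus $N(0,\sigma_0^2I)$ noise. It then applies an arbitrary update rule, such as momentum or Adam.

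**Corollary 1.** *From $\mathrm{poly}(n,p,T,1/\sigma_0,1/\delta)$ samples of $\mathcal D_\lambda$, one can train two models so that the whole trajectory of one of them is within total variation distance $2\delta$ of this training procedure run on clean data.*

*Suppose also that $\lambda<1$ and that clean training reaches error at most $\epsilon$ with probability at least $1-\delta$. Then $O(\epsilon^{-2}\log(1/\delta))$ further samples of $\mathcal D_\lambda$ suffice to select a model with worst-group error at most $4\epsilon/(1-\lambda)$, with probability at least $1-4\delta$.*

**(R2) The features may be mixed by an unknown rotation.** Let $\mu=N(0,I_n)$. Suppose that $f$ depends only on the projection of $x$ to an unknown subspace $V$, and $g$ only on the projection to $V^\perp$. Define $P_{f,g}$ by the same density as before. Let $U_ru(x)=\mathbb E_z\,u(rx+\sqrt{1-r^2}\,z)$, with $z\sim\mu$, be the Gaussian noise operator.

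**Theorem 2.** *In this setting, for every $\nu\in(0,1)$, there is an algorithm that receives samples from $P_{f,g}$ and acts as a separator for $(U_{1-\nu}f,\,U_{1-\nu}g)$. For learners making $q$ queries, it succeeds with accuracy $\tau$ with probability at least $1-\delta$. Its time and sample complexity are $\mathrm{poly}(n,q,1/\tau,1/\nu,1/\delta)$.*

Here $P_{U_{1-\nu}f}$ is the clean distribution with noise added to the input. If $f$ is $\mathrm{poly}(n)$-Lipschitz, or is any function of the signs of $n$ linear forms, then $\|U_{1-\nu}f-f\|_1\le\mathrm{poly}(n)\sqrt\nu$. In these cases the noise can be absorbed into $\tau$.

**(R3) Squaring the tolerance is necessary.** In the lower bounds, a learner may output two classifiers. A family of tasks *defeats* the learner if, for a uniformly random member and suitable valid answers, both classifiers have core correlation $o(1)$ in absolute value with probability $1-o(1)$. Below, $c>0$ is an absolute constant.

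**Theorem 3.** *Fix $\lambda\in(1/2,1]$ and an integer $A\ge2$. For infinitely many $n$ there are $\tau=\Theta(n^{-A})$ and a family of pairs $(f_c,f_s)$ of unbiased Boolean functions on disjoint coordinates of $\{\pm1\}^n$ such that:*

1. *$n$ queries of tolerance $\tau$ to the clean distribution determine $f_c$;*
2. *the family defeats every learner making at most $2^{c\sqrt n}$ queries of tolerance $9n\tau^2$ to $\mathcal D_\lambda$.*

Since $A$ is arbitrary, no separator can work with polynomially many queries of tolerance $\tau^{2-\epsilon}/\mathrm{poly}(n)$, for any fixed $\epsilon>0$.

**(R4) Two easy spurious features can hide an easy core feature.**

**Theorem 4.** *Fix $\lambda\in(1/2,1]$ and let $\rho=2\lambda-1$. For infinitely many $n$ there is a family of triples $(f_1,f_2,f_3)$ of unbiased Boolean functions on disjoint coordinates of $\{\pm1\}^n$ such that:*

1. *for each $k$, $n$ nonadaptive queries of tolerance $n^{-8}$ to $P_{f_k}$ determine $f_k$ in polynomial time;*
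2. *with $f_1$ as the core feature, the family defeats every learner making at most $n^{c\log n}$ queries of tolerance $n^{-c\log n}$ to $P_{f_1,\rho f_2,\rho f_3}$.*

By Theorem 1, either spurious feature alone would cost only a polynomial factor. Group labels would also remove the difficulty when $\lambda<1$. Accepting an example with probability $\prod_{k=2,3}(1-\rho)/(1+\rho yf_k(x))$ yields exact clean samples at the constant rate $(1-\rho)^2$.

## 4 Theoretical Explanation

We prove Theorem 1 and Corollary 1 here. Theorem 2 is proved in Appendix A, and Theorems 3 and 4 in Appendix B.

**Setup and Notation.** Fix $C\subseteq[n]$ so that $f$ depends only on $C$ and $g$ only on its complement. We call these two sets the *sides*. Let $E_J$ be the operator that averages the coordinates in $J$ under $\mu$, and put $F=f+g$. Expanding the density gives

$$\mathbb E_{P_{f,g}}[y\,u(x)]=\langle u,F\rangle,\qquad \mathbb E_{P_{f,g}}[u]-\mathbb E_\mu[u]=\langle u,fg\rangle. \tag{1}$$

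Every query has the form $\varphi=a(x)+yb(x)$ with $|a|,|b|\le1$. Its clean value is $\mathbb E_\mu a+\langle b,f\rangle$. We repeatedly use the following fact:

$$E_iu=0\ \text{ and }\ h\text{ does not depend on }x_i\quad\Longrightarrow\quad\langle u,h\rangle=0. \tag{2}$$

**Outline.** The data give us $\langle b,f\rangle+\langle b,g\rangle$, and we need the two terms separately. Finding $C$ may be intractable, so we locate only the coordinates that affect the learner's queries. Each such coordinate supplies a weak predictor of the label. We make that predictor depend on one side only, and then compare it with earlier predictors through the product $fg$.

**A Weak Predictor Can Be Confined to One Side.**

**Lemma 1.** *Suppose $E_iu=0$ and $|\langle u,F\rangle|>2\theta$. Using fewer than $n$ estimates of accuracy $\theta/(2n)$, we can find $J$ such that $E_Ju$ depends only on the side of $i$ and $|\langle E_Ju,F\rangle|>\theta$.*

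*Proof.* For each $j\ne i$ in turn, estimate $\langle u-E_ju,F\rangle$. If the estimate has absolute value at most $\theta/(2n)$, replace $u$ by $E_ju$. A replacement preserves $E_iu=0$ and changes $\langle u,F\rangle$ by at most $\theta/n$. This gives the bound on the correlation.

Suppose $j$ is on the opposite side from $i$. The function $u-E_ju$ is annihilated by both $E_i$ and $E_j$. One of $f,g$ does not depend on $x_i$, and the other does not depend on $x_j$. By (2), $\langle u-E_ju,F\rangle=0$, so $j$ is averaged out. ∎

**Two Confined Predictors Can Be Compared.**

**Lemma 2.** *Suppose each of $u,v$ depends on only one side. If it is the same side, then $\langle uv,fg\rangle=0$. If the sides differ, then $\langle uv,fg\rangle=\langle u,F\rangle\langle v,F\rangle$.*

*Proof.* By symmetry, let $u$ depend on $C$. If $v$ does too, then $\langle uv,fg\rangle=\mathbb E_\mu[uvf]\,\mathbb E_\mu g=0$. Otherwise $\langle uv,fg\rangle=\langle u,f\rangle\langle v,g\rangle$, and $\langle u,g\rangle=\langle v,f\rangle=0$. ∎

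**Masking Reproduces the Clean Answers.**

*Proof of Theorem 1.* Put $\theta=\tau/(8n)$. We maintain disjoint sets $K_1,K_2$, initially empty, and write $R=[n]\setminus(K_1\cup K_2)$. The invariant is that $K_1$ lies in one side and $K_2$ in the other. Assume for now that all estimates have their stated accuracy.

*Scanning.* Given a query $a+yb$, define for $i\in R$

$$b_i=(I-E_i)\,E_{\{j\in R:\,j>i\}}\,b,\qquad c_i=\langle b_i,F\rangle .$$

The $b_i$ telescope to $b-E_Rb$, and $E_ib_i=0$. By (2),

$$\langle b-E_Rb,f\rangle=\sum_{i\in R\cap C}c_i,\qquad \langle b-E_Rb,g\rangle=\sum_{i\in R\setminus C}c_i. \tag{3}$$

In each round, estimate every $c_i$ to within $\theta$, for the queries of both learners.

*Locating a coordinate.* If some estimate exceeds $3\theta$ in absolute value, then $|c_i|>2\theta$. Lemma 1 turns $b_i$ into a function $u$ on the side of $i$ with $|\langle u,F\rangle|>\theta$. The first time this happens, store $v=u$ and put $i$ in $K_1$.

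On later occasions, estimate $\langle uv,fg\rangle$ to within $\theta^2/3$. By Lemma 2, it is zero if $i$ is on the side of $K_1$, and exceeds $\theta^2$ in absolute value otherwise. Put $i$ in $K_1$ or $K_2$ accordingly. After locating a coordinate, repeat both scans.

*Answering.* When no estimate exceeds $3\theta$, both sums in (3) are at most $4n\theta=\tau/2$ in absolute value. Answer learner $k$ with the mean of its query over training examples whose coordinates outside $K_k$ have been resampled from $\mu$. Estimate this mean to within $\tau/2$.

Suppose $K_k\subseteq C$ and $K_{3-k}\cap C=\emptyset$. Then these masked examples have density

$$E_{[n]\setminus K_k}\bigl[(1+yf)(1+yg)\bigr]=1+yE_Rf .$$

The mean of the query is therefore $\mathbb E_\mu a+\langle E_Rb,f\rangle$. By (3), the answer is within $\tau$ of its value under $P_f$. The same argument applies to the other learner and $g$. While both sets are empty, the answers are valid under either assignment of features to learners. Afterwards the assignment never changes.

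*Cost.* At most $n$ coordinates are ever located, so there are at most $2(q+n)$ scans. Each operator $E_J$ is implemented by resampling, independently for $u$ and $v$ in the product $uv$. By (1), every estimate is then a mean of variables bounded by an absolute constant.

Use fresh samples for each step, shared among the $c_i$ of one scan. By Hoeffding's inequality and a union bound, up to a factor $O(\log(qn/\delta))$:

- the scans and answers use $(q+n)n^2/\tau^2$ samples;
- the calls to Lemma 1 use $n^6/\tau^2$ samples;
- the comparisons use $n^5/\tau^4$ samples.

There are $O(qn+n^2)$ estimates in all, each of accuracy $\Omega(\tau^2/n^2)$. ∎

*Proof of Corollary 1.* Treat each gradient coordinate as a query, and set $\tau=\delta\sigma_0/\sqrt{Tp}$. Give both copies the same initialization and noise, and the same answers while $K_1=K_2=\emptyset$. They coincide until the first coordinate is located, and that coordinate determines which copy is on the core side. So the answers given to this copy do not depend on future noise.

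From the first inaccurate answer onward, replace its answers by the exact clean values. This changes the run with probability at most $\delta$. Given the entire past, each noisy answer is now Gaussian with variance $\sigma_0^2$ and mean within $\tau$ of the clean mean. By the chain rule and convexity, the KL divergence from the clean trajectory is at most $Tp\tau^2/(2\sigma_0^2)=\delta^2/2$. Pinsker's inequality gives the first claim.

The density of $\mathcal D_\lambda$ with respect to the clean distribution is at most 2. So a model with clean error $\epsilon$ has error at most $2\epsilon$ on $\mathcal D_\lambda$. Estimate both models' errors to within $\epsilon$ and select the smaller. The selected model has error at most $4\epsilon$ on $\mathcal D_\lambda$, and each group has mass at least $1-\lambda$. ∎

**What Changes with a Third Feature.** With three features, the first identity in (1) becomes

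$$\mathbb E[y\,u]=\langle u,\;f_1+f_2+f_3+f_1f_2f_3\rangle .$$

The right side is no longer additive across the features. In Appendix B we use the triple product to cancel all the correlations through which the individual features could be found.

## 5 Conclusion

Relative complexity shapes the dynamics of ordinary training [17]. In the same model, it does not decide whether a single spurious feature can be removed. Every statistical query guarantee for clean data transfers to biased data at polynomial cost, up to a choice between two models. With a second spurious feature, such a transfer is impossible in general.

The positive results use balanced binary labels, a product or Gaussian reference distribution, and features on disjoint coordinates or orthogonal subspaces. We have not optimized the powers of $n$. The lower bounds concern statistical queries and specially constructed features. It remains open whether Theorem 4 extends to all efficient algorithms, and whether its quasi-polynomial bound can be made exponential.

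# Appendix

## A Separation under an Unknown Rotation

For given queries, we find an orthonormal basis in which each vector is either irrelevant to the queries or close to one of $V,V^\perp$. We then apply Theorem 1 in that basis.

### A.1 Setting

Put $r=\sqrt{1-\nu}$, $\sigma=\sqrt\nu$ and $\bar u=U_ru$. The quantities we need are $\langle b,U_{1-\nu}f\rangle=\langle\bar b,\bar f\rangle$ and $\langle\bar b,\bar g\rangle$.

A quantity is *estimable* if it can be approximated to any inverse-polynomial accuracy and failure probability with polynomial time and samples. We make polynomially many estimates and take a union bound over their failures. Real linear algebra is treated as exact. Tensor and matrix norms are Frobenius norms.

In any orthonormal basis, Gaussian integration by parts gives

$$\partial^\alpha\bar u(x)=(r/\sigma)^{|\alpha|}\,\mathbb E_z\bigl[u(rx+\sigma z)\,\mathrm{He}_\alpha(z)\bigr]. \tag{4}$$

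So if $|u|\le1$, then $\bar u$ is $1/\sigma$-Lipschitz. Its derivatives of bounded order are polynomially bounded, and have unbiased estimators with polynomial second moment.

Suppose $w(x)$ has such an estimator and $|\alpha|=3$. Then $\mathbb E_\mu[w\,\partial^\alpha\bar F]$ is estimable. To see this, change variables in (4) to the independent standard Gaussians $X=rx+\sigma z$ and $Z=\sigma x-rz$. The expression takes the form $\mathbb E[F(X)Y(X,Z)]$, to which (1) applies. Passing from $\mu$ to the input marginal of $P_{f,g}$ at most doubles second moments.

Call a symmetric 3-tensor $W$ *split* if $W=W_f+W_g$ with $W_f\in V^{\otimes3}$ and $W_g\in(V^\perp)^{\otimes3}$. Write $W(e)$ for its contraction with a vector $e$. For a split tensor,

$$\|W(e)\|^2=\|W_f(e)\|^2+\|W_g(e)\|^2. \tag{5}$$

Every tensor $\mathbb E_\mu[w\nabla^3\bar F]$ is split, with $W_f=\mathbb E_\mu[w\nabla^3\bar f]$. For a list $\mathcal W$ of split tensors, define the positive semidefinite matrix $G$ by $e^\top Ge=\sum_{W\in\mathcal W}\|W(e)\|^2$.

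### A.2 Finding a Basis

**Lemma A.1.** *Let $\mathcal W$ be a polynomially long list of estimable split tensors of polynomial norm, and let $\kappa,\eta,\delta\in(0,1)$. In time polynomial also in $1/\kappa$ and $1/\eta$, we can find an orthonormal basis $e_1,\dots,e_n$ and a set $N\subseteq[n]$ such that, with probability $1-O(\delta)$:*

- *$e_i^\top Ge_i\le\kappa^2$ for $i\in N$;*
- *every other $e_i$ is within distance $\eta$ of $V$ or of $V^\perp$.*

*Proof.* Draw independent standard Gaussian vectors $u_1,\dots,u_D$ and put

$$H=\frac1D\sum_{j=1}^D\sum_{W\in\mathcal W}W(u_j)^2 .$$

By symmetry of the tensors, $\mathbb EH=G$. For polynomial $D$, Chebyshev's inequality gives $\|H-G\|\le\kappa^2/4$ with probability at least $1-\delta$.

The matrix $H$ is block diagonal, with blocks $H_f$ on $V$ and $H_g$ on $V^\perp$. We may assume both subspaces are nonzero. The block $H_f$ is a homogeneous quadratic function of the vector $Y$ formed by projecting all the $u_j$ to $V$. The block $H_g$ is independent of $Y$.

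Condition on $H_g$ and on $Y/\|Y\|$. The logarithm of each nonzero eigenvalue of $H_f$ is then a constant plus $\log\|Y\|^2$. For a chi-square variable with $2k$ degrees of freedom, the density of its logarithm is at most $k^ke^{-k}/\Gamma(k)\le\sqrt k$. Put $\zeta=\delta/(2n^2\sqrt{Dn})$. With probability at least $1-\delta$, the logarithms of nonzero eigenvalues from different blocks all differ by at least $\zeta$.

Compute a symmetric estimate $\widehat H$ with $\|\widehat H-H\|\le\eta\zeta\kappa^2/20$. Take its eigenbasis, and let $N$ index the eigenvalues below $\kappa^2/2$. The first claim follows.

Now let $e$ be a basis vector with eigenvalue $a\ge\kappa^2/2$. By the separation above, $a$ is at distance at least $\zeta\kappa^2/20$ from the spectrum of one block. Since $\|(H-aI)e\|\le\eta\zeta\kappa^2/20$, the component of $e$ in that block has norm at most $\eta$. ∎

### A.3 The Linear and Quadratic Parts

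Third derivatives do not see the vector $v=\mathbb E_\mu\nabla\bar f$ or the matrix $Q=\mathbb E_\mu\nabla^2\bar f$. We reach these through the product $fg$.

Define $u^\sharp(\theta)=\mathbb E_\mu\,u(x+r\theta)=\mathbb E_\mu\,\bar u(x+\theta)$. Then $F^\sharp=f^\sharp+g^\sharp$, and $(fg)^\sharp=f^\sharp g^\sharp$ by independence. The derivatives of $F^\sharp$ and $(fg)^\sharp$ at zero are scaled Hermite coefficients, so those of order at most four are estimable by (1). The same then holds for

$$p_2=(f^\sharp)^2+(g^\sharp)^2=(F^\sharp)^2-2(fg)^\sharp,\qquad p_3=(f^\sharp)^3+(g^\sharp)^3=(F^\sharp)^3-3F^\sharp(fg)^\sharp .$$

Let $\mathcal W_0$ consist of $\nabla^3F^\sharp(0)$, $\nabla^3p_3(0)$, and the $n$ slices of $\nabla^4p_2(0)$. These tensors are split and estimable.

**Lemma A.2.** *If $e$ is a unit vector and $\sum_{W\in\mathcal W_0}\|W(e)\|^2\le\kappa^2\le1$, then $|v\cdot e|\le\kappa^{1/3}$ and $\|Qe\|\le3\kappa^{1/6}$. The same holds with $g$ in place of $f$.*

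*Proof.* Put $A=\nabla^3f^\sharp(0)$ and $M=\nabla^4[(f^\sharp)^2](0)$. Parseval's identity gives $\|v\|\le1$ and $\|A\|\le\sqrt6$. Since $f^\sharp(0)=0$, we have $\nabla^3[(f^\sharp)^3](0)=6v^{\otimes3}$.

By (5), each of $\|A(e)\|$, $\|M(e)\|$ and $6|v\cdot e|\,\|v\|^2$ is at most $\kappa$. The last bound gives $|v\cdot e|\le\kappa^{1/3}$.

Put $m=Qe$ and $S_{jkl}=m_jQ_{kl}+m_kQ_{jl}+m_lQ_{jk}$. By the product rule, $M(e)/2$ is the sum of $S$, $(v\cdot e)A$, and three index permutations of $v\otimes A(e)$. Hence

$$\|S\|\le\kappa/2+\sqrt6\,\kappa^{1/3}+3\kappa\le6\kappa^{1/3}.$$

On the other hand, the inner product of $S$ with $m\otimes Q$ is $\|m\|^2\|Q\|^2+2\|Qm\|^2$. So $\|S\|\ge\|m\|\|Q\|\ge\|m\|^2$. ∎

### A.4 Capturing the Queries

Let $E_N$ average over the directions $e_i$ with $i\in N$.

**Lemma A.3.** *Given two functions bounded by 1, and $\epsilon,\eta\in(0,1)$, we can find in polynomial time, with high probability, an orthonormal basis and a set $N$ with the following properties. Each $e_i$ with $i\notin N$ is within $\eta$ of $V$ or of $V^\perp$. For each of the two functions $b$,*

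$$|\langle\bar b-E_N\bar b,\bar f\rangle|\le\epsilon,\qquad|\langle\bar b-E_N\bar b,\bar g\rangle|\le\epsilon .$$

*Proof.* Let $\kappa$ be a small constant times $(\epsilon/n^3)^6$. Start with $\mathcal W=\mathcal W_0$, apply Lemma A.1, and work in the resulting basis.

Put $B_j(s)=s$ for $j\in N$ and $B_j(s)=1$ otherwise. Under $\mathbb E_{s,t}$, let $x,x'$ be jointly Gaussian standard vectors with cross-covariance $t\,\mathrm{diag}(B_j(s))$. Price's formula says that differentiating $\mathbb E[u(x')w(x)]$ in the $j$-th diagonal cross-covariance gives $\mathbb E[\partial_ju(x')\,\partial_jw(x)]$. Therefore

$$\langle\bar b-E_N\bar b,\bar f\rangle=\int_0^1\sum_{i\in N}\mathbb E_{s,1}\bigl[\partial_i\bar b(x')\,\partial_i\bar f(x)\bigr]\,ds .$$

Expand the integrand in $t$ about $t=0$, with second-order integral remainder. The right side becomes

$$\sum_{i\in N}\mathbb E[\partial_i\bar b]\,v_i+\sum_{i\in N,\,j}\Bigl(\int_0^1B_j\Bigr)\mathbb E[\partial_{ij}\bar b]\,Q_{ij}+\sum_{i\in N,\,j,k}\bigl(W_f^{ijk}\bigr)_{ijk}, \tag{6}$$

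where

$$W^{ijk}=\int_0^1\!\!\int_0^1(1-t)B_j(s)B_k(s)\,\mathbb E_{s,t}\bigl[\partial_{ijk}\bar b(x')\,\nabla^3\bar F(x)\bigr]\,dt\,ds .$$

Each $W^{ijk}$ has the form $\mathbb E_\mu[w\nabla^3\bar F]$. It is therefore estimable, and it is exactly split whatever basis was used to define it. In particular, errors in one basis do not propagate to the next. Let $\Lambda\ge1$ be a polynomial bound on the norms of all these tensors and those in $\mathcal W_0$.

For both functions $b$, all $i\in N$ and all $j,k$, estimate $\|W^{ijk}(e_i)\|$ to within $\kappa$. If every estimate is at most $3\kappa$, stop. By Lemma A.2, (5), and Parseval's identity for $\bar b$, expression (6) is then $O(n^3\kappa^{1/6})$, which is at most $\epsilon$. The same holds for $g$.

Otherwise we have found $W$ and $i\in N$ with $\|W(e_i)\|>2\kappa$. Add $W$ to the list, apply Lemma A.1 afresh, and repeat. The addition multiplies $\det(\kappa^2I+G)$ by at least

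$$1+\frac{\|W(e_i)\|^2}{e_i^\top(\kappa^2I+G)e_i}\ge3 .$$

After $\ell$ additions, $3^\ell\kappa^{2n}\le\bigl(\kappa^2+(n+2+\ell)\Lambda^2\bigr)^n$. So the procedure stops after $O(n\log(n\Lambda/\kappa))$ additions. ∎

### A.5 Proof of Theorem 2

Put $\epsilon=\tau/10$.

*Two fixed queries.* We first show how to estimate, for any $b,b_*$ bounded by 1, the pairs

$$\bigl(\langle\bar b,\bar f\rangle,\langle\bar b_*,\bar f\rangle\bigr)\quad\text{and}\quad\bigl(\langle\bar b,\bar g\rangle,\langle\bar b_*,\bar g\rangle\bigr) \tag{7}$$

to within $\epsilon$ in each entry, with the two pairs in unknown order.

Apply Lemma A.3 with accuracy $\epsilon/3$. Let $\Theta$ be the matrix with columns $e_i$ for $i\notin N$. If there are none, return zeros. Otherwise, for the analysis, project each column to its nearby subspace to obtain $\widetilde\Theta$, and put $\Theta'=\widetilde\Theta(\widetilde\Theta^\top\widetilde\Theta)^{-1/2}$. The Gram matrix here is block diagonal. So $\Theta'$ has orthonormal columns, each lying exactly in $V$ or $V^\perp$, and $\|\Theta-\Theta'\|=O(n\eta)$ for small $\eta$.

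Transform each training example $(X,y)$ into $(r\Theta^\top X+\sigma Z,\,y)$, with $Z$ a fresh standard Gaussian. Run Theorem 1 on these examples with accuracy $\epsilon/3$. Let both learners ask $yb'$ and $yb'_*$, where $b'(u)=\mathbb E_\mu[\bar b(x)\mid\Theta^\top x=u]$ and $b'_*$ is defined likewise. These are randomized queries bounded by 1.

If the examples were formed with $\Theta'$, they would have law exactly $P_{f',g'}$. Here $f'(u)=\mathbb E_\mu[\bar f(x)\mid\Theta'^\top x=u]$, and $g'$ is defined likewise. These two features depend on disjoint coordinates, so Theorem 1 applies to them.

Using $\Theta$ instead changes the law of each example by at most $\mathrm{poly}(n)\,\eta/\sigma$ in total variation. Since $\bar f$ is $1/\sigma$-Lipschitz, we also have

$$|\langle b',f'\rangle-\langle E_N\bar b,\bar f\rangle|\le\mathrm{poly}(n)\,\eta/\sigma,$$

and likewise for $b_*$ and for $g$. The sample bound in Theorem 1 does not depend on $\eta$. An inverse-polynomial $\eta$ therefore makes the last error at most $\epsilon/3$, and makes the total variation over all examples as small as required. This gives (7).

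*Adaptive queries.* Given a query $a+yb$, estimate $\mathbb E_\mu a$ directly to within $\epsilon$. Initially, run the procedure above with $b_*=b$. If the two estimates differ by at most $5\epsilon$, then either one is within $6\epsilon$ of both true values, and we use it.

The first time they differ by more than $5\epsilon$, fix $b_*=b$ for the rest of the run, and assign one estimate to each learner. For every later query, compute (7). Of the two new estimates for $b_*$, the one belonging to the learner's feature is within $2\epsilon$ of its stored value. The other is more than $3\epsilon$ away. This identifies the correct pair, and every answer is within $7\epsilon<\tau$. ∎

## B Lower Bounds

### B.1 Two Tools

**Rounding.** Let $\beta_1,\dots,\beta_L$ be independent uniform signs. For an integer multiple $t\in[-1,1]$ of $2^{1-L}$, define

$$\mathrm{rd}(t)=\mathrm{sgn}\Bigl(t+\sum_{l=1}^L2^{-l}\beta_l\Bigr).$$

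The sum is uniform on the odd multiples of $2^{-L}$ in $(-1,1)$. So the argument is never zero, and $\mathbb E_\beta\,\mathrm{rd}(t)=t$. Below, the $\beta_l$ are parities of input bits reserved for this purpose, with separate bits for each feature.

**Hidden functions.** In this appendix, inner products are over uniform $(x,y)$. Tasks are indexed by a secret $S$ in a finite set $\Sigma$. Suppose that $(\mathcal H_S)_{S\in\Sigma}$ are pairwise orthogonal spaces of functions, and that $\Phi_J$ ranges over at most eight $\pm1$-valued functions not depending on $S$. Call a family $(u_S)$ *hidden* if

$$u_S=\sum_J\Phi_Jw_{S,J},\qquad w_{S,J}\in\mathcal H_S,\quad\|w_{S,J}\|_2=O(1).$$

**Lemma B.1.** *Suppose that the training density is the sum of a function $p_0$ not depending on $S$, a hidden term, and a term bounded by $\tau/2$. Suppose that the core feature is the sum of a hidden term and a term bounded by $\gamma$. If $\gamma+\tau=o(1)$ and $(q+1)/(\tau^2|\Sigma|)=o(1)$, then the family defeats every learner making $q$ queries of tolerance $\tau$.*

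*Proof.* Fix $|\varphi|\le1$ and a hidden family $(u_S)$. Bessel's inequality, applied to each $\varphi\Phi_J$, shows that $|\langle\varphi,u_S\rangle|>\tau/2$ for only $O(\tau^{-2})$ secrets.

Fix the learner's coins, and consider the run in which each query $\varphi$ is answered by $\langle\varphi,p_0\rangle$. This run and its outputs do not depend on $S$. For all but $O((q+1)/\tau^2)$ secrets, every answer is valid and both outputs have core correlation at most $\gamma+\tau$ in absolute value. So it suffices to answer $\langle\varphi,p_0\rangle$ whenever this is valid, and exactly otherwise. ∎

### B.2 Proof of Theorem 3

Let $d$ be a large power of two, and put $\alpha=d^{-2A}$ and $L=d+1$. The input consists of bits $x_1,\dots,x_d$ and $2L$ further strings of $d$ bits, so $n=2d^2+3d$.

The secret is a nonempty set $S\subseteq[d]$. Each string supplies one rounding sign, the parity of its positions in $S$. Let $\alpha'$ be the multiple of $2^{-d}$ nearest to $\alpha/\rho$, and define

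$$t_1=\alpha\sum_{j\in S}x_j,\qquad t_2=\alpha'\sum_{j\notin S}x_j,\qquad f_c=\mathrm{rd}(t_1),\qquad f_s=\mathrm{rd}(t_2).$$

These are unbiased Boolean functions on disjoint coordinates. Under the clean distribution, $\mathbb E[yx_j]=\alpha\mathbf 1[j\in S]$. So $d$ queries of tolerance $\tau=\alpha/3$ determine $S$, and hence $f_c$.

Let $\mathcal H_S$ be spanned by the characters of $(x,y)$ whose restriction to each string is $\emptyset$ or $S$, with at least one restriction equal to $S$. These spaces are pairwise orthogonal. We use the single multiplier $\Phi=1$.

Expand in the rounding signs. Then $f_c-t_1$ is hidden, and $|t_1|\le d\alpha=o(1)$. Up to a hidden term, the training density is

$$(1+yt_1)(1+\rho yt_2)=1+y\alpha\sum_{j=1}^dx_j+\Delta,\qquad|\Delta|\le d\,2^{-d}+\rho|t_1t_2|\le d^2\alpha^2 .$$

The first two terms do not depend on $S$. Since $9n\tau^2=n\alpha^2\ge2d^2\alpha^2$, Lemma B.1 applies with tolerance $9n\tau^2$, $q=2^{d/2}$ and $|\Sigma|=2^d-1$. ∎

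### B.3 Proof of Theorem 4

**Cells.** A *cell* is a string $z\in\{\pm1\}^5$. Let $\psi(z)=z_1$, except that $\psi(-1,\dots,-1)=1$. Put $\xi(z)=z_1(1+z_2)/16$ and $\omega=1-\xi$. Direct computation gives

$$\mathbb E\psi=\tfrac1{16},\qquad\mathbb E\xi=0,\qquad\mathbb E[\psi\omega]=0,\qquad|\xi|\le\tfrac18,\qquad|\omega|\le\tfrac98. \tag{8}$$

**Arrays and secrets.** Let $N=2^d$ be large. An *array* has $2d$ rows of $N$ cells. A secret $S$ is a polynomial of degree less than $d$ over $\mathbb F_N$. Its values at $2d$ fixed distinct points *mark* one cell in each row, with the same pattern in every array. There are $N^d$ secrets, and any two share fewer than $d$ marked cells in an array.

Say that a function is *centered* in a cell if averaging over that cell gives zero. Let $\mathcal H_S$ be spanned by the functions of $y$ and the marked cells that are centered in at least $d$ marked cells of some one array. If $S'\ne S$, one of these $d$ cells is not marked by $S'$, so no function in $\mathcal H_{S'}$ depends on it. Hence $\mathcal H_S\perp\mathcal H_{S'}$.

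**A function that imitates both 0 and 1.** In a given array, expand $1=\prod(\xi+\omega)$ over the $2d$ marked cells. Let $e$ be the sum of the terms with at least $d$ factors $\xi$. Let $m$ be the product of $\psi$ over the marked cells. By (8):

- $|e|\le4^d(9/64)^d=(9/16)^d$.
- Every term of $e$ is centered in at least $d$ marked cells. In particular, $\mathbb Ee=0$.
- Every term of $m(1-e)$ has more than $d$ factors $\psi\omega$, so it too is centered in at least $d$ marked cells.

Thus, for any function $w$ of $y$ and the marked cells of other arrays,

$$e\,w\in\mathcal H_S\qquad\text{and}\qquad m(1-e)\,w\in\mathcal H_S. \tag{9}$$

Modulo $\mathcal H_S$, we may therefore replace $e$ by 0 when it appears without $m$, and by 1 when it appears with $m$.

**The features.** Indices $k$ are taken modulo 3, and $L=2N$. For each $k$, the input contains a bit $x_k$, two arrays $(k,+)$ and $(k,-)$, and $L$ rounding arrays. So $n=\Theta(N^2\log N)$. Each rounding array supplies one sign, the product of the first bits of its marked cells.

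Write $e_k^\pm,m_k^\pm$ for the functions $e,m$ of the array $(k,\pm)$. Let $\Phi_k$ be $x_k$ times the product of $\psi$ over all cells of $(k,+)$ and $(k,-)$. It does not depend on $S$. The eight multipliers are $\Phi_J=\prod_{k\in J}\Phi_k$ for $J\subseteq\{1,2,3\}$.

Since $\psi^2=1$, the function $h_k=\Phi_km_k^+m_k^-$ depends only on $x_k$ and the unmarked cells of $(k,\pm)$. Put $\rho_1=1$ and $\rho_2=\rho_3=\rho$, and let $c_k$ be the multiple of $2^{-N}$ nearest to $1/\rho_k$. Define

$$t_k=\tfrac12h_k\,(1-e_{k-1}^+)(1-e_{k+1}^-)+c_k\,(e_{k-1}^+-e_{k+1}^-),\qquad f_k=\mathrm{rd}(t_k).$$

Each $e$ is an integer multiple of $2^{-6d}$. So for large $N$, $t_k$ is an integer multiple of $2^{1-L}$ in $[-1,1]$. It has mean zero, so $f_k$ is unbiased.

The feature $f_k$ uses $x_k$, its own rounding arrays, the unmarked cells of $(k,\pm)$, and the marked cells of $(k-1,+)$ and $(k+1,-)$. These sets of coordinates are disjoint for different $k$.

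**Each feature is easy alone.** For a cell $z$ of the array $(k,+)$,

$$\mathbb E_{P_{f_k}}[y\,\Phi_k\psi(z)]=\langle t_k,\Phi_k\psi(z)\rangle=\tfrac12\,\mathbb E[m_k^+m_k^-\psi(z)]=\begin{cases}8N^{-16}&\text{if $z$ is marked,}\\ N^{-16}/32&\text{otherwise.}\end{cases}$$

Since $n\ge N^2$, these $2dN\le n$ queries at tolerance $n^{-8}$ reveal the marked cells, and hence $f_k$. This proves part 1.

**Together they look uniform.** Regard the training density as a multilinear polynomial in the signs $\Phi_1,\Phi_2,\Phi_3$. Its coefficients are bounded functions of $y$ and the marked cells. Every term containing a rounding sign lies in $\mathcal H_S$. So up to a hidden term, the density equals $\prod_k(1+\rho_kyt_k)$. With a further uniform error of $O(2^{-N})$, this equals

$$\prod_k\Bigl[\,1+y(e_{k-1}^+-e_{k+1}^-)+\tfrac{\rho_ky}2\,\Phi_km_k^+m_k^-(1-e_{k-1}^+)(1-e_{k+1}^-)\Bigr].$$

Each of the six functions $e_k^\pm$ occurs in exactly one factor. So the coefficient of $\Phi_J$ is $\prod_{k\in J}m_k^+m_k^-$ times a multilinear polynomial in these six functions.

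Put $j_k=\mathbf 1[k\in J]$ and substitute $j_k$ for $e_k^\pm$, one function at a time. By (9), each substitution changes the coefficient by a bounded element of $\mathcal H_S$. After all six, the polynomial is

$$\prod_{k\notin J}\bigl(1+y(j_{k-1}-j_{k+1})\bigr)\ \prod_{k\in J}\tfrac{\rho_ky}2(1-j_{k-1})(1-j_{k+1}).$$

There are three cases.

- If $J=\emptyset$, the expression equals 1.
- If $|J|=1$, the first product is $(1+y)(1-y)=0$.
- If $|J|\ge2$, the second product vanishes, because any two indices are adjacent modulo 3.

Hence the training density is 1, plus a hidden term, plus $O(2^{-N})$.

Finally, $f_1-t_1$ is hidden. By (9), $t_1$ differs by a hidden term from $\tfrac12\Phi_1m_1^+m_1^-e_1^+$, which is bounded by $(9/16)^d=o(1)$. Apply Lemma B.1 with $p_0=1$, $|\Sigma|=N^d$ and $q=1/\tau=N^{d/4}=n^{\Omega(\log n)}$. This proves part 2. ∎
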